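# THE FULL-ROUND COMPLEXITY OF FEDERATED LEARNING IN A STREAMING SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning in Streaming Subspace (`FLSS`) transmits a full model update once every $s$ rounds. In the other rounds it transmits $R$ coefficients in a subspace that an attenuated truncated SVD learns from the full updates. Its existing analysis assumes that this subspace already contains the expected update. We ask what the cheap rounds achieve with the subspace that the algorithm actually produces.

Consider smooth strongly convex objectives with condition number $\kappa$, exact gradients, and any fixed attenuation $\lambda\in(0,1)$. We prove that accuracy $\varepsilon$ is reached in
$$O\Big(\Big[\frac{\kappa}{s}+\frac{\kappa}{R}+\big(\kappa\min\{s,\kappa\}\big)^{1/3}\Big]\log\frac1\varepsilon\Big)$$
full rounds, with no low-rank assumption. The bound is tight as $\varepsilon\to0$, apart from a factor $\log\kappa$ in one narrow parameter range. With $s=R\approx\sqrt\kappa$, `FLSS` therefore attains the optimal order $\sqrt\kappa$ without momentum. Further cheap rounds are harmful: if every subspace problem is solved exactly, no rank does better than $\kappa^{2/3}$.

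## 1 INTRODUCTION

Communication limits federated training, and successive model updates are often strongly correlated. `FLSS` (Anonymous; Zhang et al., 2026) exploits this correlation. Clients maintain a rank-$R$ streaming SVD of the global updates and usually upload only their coefficients in its range. Every $s$-th round is a *full round*, which refreshes the subspace.

The available convergence theorems assume that projection preserves the expected global update. With exact gradients, this says that the projection discards nothing. The resulting bounds contain neither the interval $s$ nor the attenuation coefficient $\lambda$.

The algorithm itself works against this assumption. Subspace rounds shrink the part of the gradient inside the subspace, and after enough of them the next gradient is nearly orthogonal to it. Two questions follow: ❶ how many full rounds can the subspace rounds replace, and ❷ if subspace rounds were free, should we run as many as possible?

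We answer both by analyzing the optimizer and the tracker together. Our contributions are as follows:

- We prove a dimension-free linear rate for the `FLSS` iteration with its own SVD tracker. For $s\le\min\{R,\sqrt\kappa\}$, it needs the same order of total rounds as uncompressed gradient descent.

- We prove lower bounds for all three terms of the rate. The worst-case number of full rounds is not monotone in $s$. For large rank it falls from $\kappa$ to $\sqrt\kappa$, then rises to $\kappa^{2/3}$.

- The same proofs show that exact minimization over the last $R$ gradients has complexity $\Theta(\kappa/R+\kappa^{2/3})$. For $R\gg\kappa^{1/3}$, this improves on both the $\Omega(\kappa/R)$ bound of Kuruzov et al. (2026) and the classical $\Omega(\sqrt\kappa)$ bound for this method.

## 2 RELATED WORK

**Low-rank Communication.** LBGM (Azam et al., 2022) reuses an earlier gradient while new gradients stay close to its direction. The extended analysis of `FLSS` by Zhang et al. (2026) covers nonconvex losses, but keeps the containment assumption. Another line of work factors individual gradient matrices. It obtains convergence through random projections (He et al., 2024) or error feedback (Chen et al., 2025). These results do not cover a subspace learned from the method's own sampled trajectory.

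**Subspace Optimization.** The exact rate of minimization along one gradient is known (de Klerk et al., 2017). Acceleration is possible with the whole gradient history (Drori & Taylor, 2020), or with a gradient sum and a displacement (Nemirovski & Yudin, 1983; Narkiss & Zibulevsky, 2005). We borrow Nemirovski's idea of summing nearly orthogonal gradients. However, `FLSS` stores no displacement, and its inner solves are inexact.

The closest work is Kuruzov et al. (2026), on exact minimization over the last $m$ gradients *and steps*. They prove an $\Omega(\kappa/m)$ lower bound for $\kappa\gtrsim m^2$, and show that $m\approx\sqrt\kappa$ gives acceleration. Our $\kappa/R$ lower bound at $s=\infty$ is essentially theirs, and we also use gradients that cycle through an orthonormal basis. The guarantee for the SVD tracker, the dependence on $s$, and the cube-root barrier are new to our knowledge.

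Our instances also draw on convex interpolation (Taylor et al., 2017), smoothed maximum functions (Guzmán & Nemirovski, 2015), and finite termination at sharp minima (Ferris, 1991).

## 3 METHODOLOGY

### 3.1 PROBLEM STATEMENT

We minimize $F=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^D$.

**Assumption 3.1.1** *$F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.*

All clients participate, and each takes one exact gradient step of size $1/L$ per round. We rescale so that $L=1$. Projection commutes with averaging, so the global trajectory depends only on $F$, however heterogeneous the clients are.

### 3.2 THE OPTIMIZER AND THE TRACKER

We represent the tracker's basis $P$ and singular values $\Sigma$ by $C=P\Sigma^2P^{\mathsf T}$. Let $[\cdot]_R$ keep the $R$ largest eigenvalues, with ties broken arbitrarily. The `FLSS` update $\mathrm{SVD}_R([\lambda P\Sigma,g])$ becomes
$$g_k=\nabla F(w_k),\qquad C_k=[\lambda^2C_{k-1}+g_kg_k^{\mathsf T}]_R. \tag{1}$$
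Let $\Pi_k$ be the orthogonal projector onto the range of $C_k$. Cycle $k$ consists of one full round and $s-1$ subspace rounds:
$$y_{k,1}=w_k-g_k,\qquad y_{k,i+1}=y_{k,i}-\Pi_k\nabla F(y_{k,i}),\qquad w_{k+1}=y_{k,s}. \tag{2}$$

We allow $R\ge1$ and $2\le s\le\infty$. For $s=\infty$, the point $w_{k+1}$ minimizes $F$ on $y_{k,1}+\operatorname{range}\Pi_k$. The initial state $C_{-1}$ is any positive semidefinite matrix of rank at most $R$, which covers the warm-up phase of `FLSS`. We call $C_{-1}=0$ a *cold start*.

### 3.3 THEORETICAL ANALYSIS

Write $\Delta_k=F(w_k)-F^*$, and define
$$\sigma=\min\{s,\kappa\},\qquad K=\frac\kappa s+\frac\kappa R+(\kappa\sigma)^{1/3}. \tag{3}$$

**Theorem 3.3.1** *For each $\lambda\in(0,1)$ there is $\Lambda=O((1-\lambda)^{-3})$, depending only on $\lambda$, such that under Assumption 3.1.1,*
$$\Delta_k\le2\exp\Big(-\frac{k-k_0}{\Lambda K}\Big)\big(\Delta_0+\|C_{-1}\|\big)\qquad\text{for all }k\ge0.$$
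*Here $k_0=0$ for a cold start, and $k_0=R$ otherwise. The proof is in Appendix A.*

Call $(\kappa,R,s)$ *exceptional* if $\kappa/R$ is strictly the largest term of (3) and $s<(R+1)\ln\kappa+3$. For $\kappa\ge3$, this forces $R<s<5R\ln\kappa$.

**Theorem 3.3.2** *For each $\lambda\in(0,1)$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, and suppose that $(\kappa,R,s)$ is not exceptional. Then there are an $F$ on $\mathbb R^{R+1}$ satisfying Assumption 3.1.1, a point $w_0$, and $\beta>0$ such that a cold start gives*
$$\Delta_k\ge\beta\exp\Big(-\frac{k}{cK}\Big)\qquad\text{for all }k\ge0.$$
*The constant $c>0$ is absolute. For exceptional parameters, the same holds with $K/\ln\kappa$ in place of $K$. The proof is in Appendix B.*

Below, *complexity* means the worst-case number of full rounds divided by $\ln(1/\varepsilon)$, as $\varepsilon\to0$. We fix $\lambda<1$ and take $\kappa$ large.

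**Corollary 3.3.1** *For every $R\ge\sqrt\kappa$, the complexity of `FLSS` is as follows.*

| Interval | $s\le\sqrt\kappa$ | $\sqrt\kappa\le s\le\kappa$ | $\kappa\le s\le\infty$ |
|---|---|---|---|
| Complexity | $\Theta(\kappa/s)$ | $\Theta((\kappa s)^{1/3})$ | $\Theta(\kappa^{2/3})$ |

Indeed, $\kappa/R\le\sqrt\kappa\le\max\{\kappa/s,(\kappa\sigma)^{1/3}\}$, so these parameters are never exceptional.

The minimum $\Theta(\sqrt\kappa)$ cannot be improved by another tracker built from the sampled gradients. Such a method has $w_k\in w_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$. In unrestricted dimension, every method with this property has complexity $\Omega(\sqrt\kappa)$ (Nesterov, 2004).

**Corollary 3.3.2** *Both theorems hold, with absolute constants and a cold start, if $\Pi_k$ instead projects onto the span of the last $R$ sampled gradients. In particular, exact minimization over this span has complexity $\Theta(\kappa/R+\kappa^{2/3})$ for every $R$.*

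The proofs use the tracker only through Lemmas A.2.2 and B.2.1. Both conclusions hold immediately for this window, with $\lambda=1/2$ as a dummy parameter.

**Corollary 3.3.3** *Suppose that each $F_i$ is quadratic with Hessian $I/\kappa\preceq H_i\preceq I$, and that clients take $\tau$ local steps before projecting. Then `FLSS` converges to the fixed point of FedAvg. The rate is that of Theorem 3.3.1, with $\kappa$ replaced by $2+\kappa/\tau$.*

As in Charles & Konečný (2021), the averaged update is a negative gradient of a surrogate quadratic, with Hessian $\frac1N\sum_i\big(I-(I-H_i)^\tau\big)$. Its spectrum lies in $[\tau/(\kappa+\tau),1]$, so Theorem 3.3.1 applies to it. In this setting, projection leaves the heterogeneity bias of FedAvg unchanged.

**Communication overhead.** Each client uploads $D+(s-1)R$ numbers per cycle. For $s\le\min\{R,\sqrt\kappa\}$ and a cold start, the total is $O((D/s+R)\kappa\log(1/\varepsilon))$, compared with $O(D\kappa\log(1/\varepsilon))$ without compression. The total number of rounds remains $O(\kappa\log(1/\varepsilon))$. Thus `FLSS` can match Nesterov's method in full rounds, though not in total rounds.

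## 4 EFFECT OF THE PARAMETERS

**Effect of the Sampling Interval.** A subspace round either lowers the objective noticeably or shows that the gradient is almost orthogonal to the recent gradients. Many almost orthogonal gradients cannot all be small while the gap stays large. This is the source of the speed-up.

A long cycle, however, can move the model far while lowering the objective very little. Some of this movement uses directions that the tracker is about to drop. In our main hard instance, each coordinate is pushed away from zero while it is tracked, and is dropped near its peak. The next full round then rediscovers it. This produces the term $(\kappa\sigma)^{1/3}$.

**Effect of the Rank.** By (3), rank beyond $\min\{s,(\kappa^2/\sigma)^{1/3}\}$ does not improve the order of the complexity. With exact subspace solves, the useful rank is only $\kappa^{1/3}$.

**Effect of Attenuation.** Theorem 3.3.1 fails at $\lambda=1$. Take $F(w)=\|w\|^2/(2\kappa)$, a unit vector $w_0$, and a rank-$R$ orthogonal projector $C_{-1}$ with $C_{-1}w_0=0$. Every gradient is discarded by (1), so the subspace rounds do nothing. Hence $\Delta_k=(1-1/\kappa)^{2k}\Delta_0$ for all $R$ and $s$.

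## 5 CONCLUSION

An attenuated streaming subspace saves full rounds on smooth strongly convex problems without any low-rank structure. The best sampling interval has order $\sqrt\kappa$, and much longer intervals are polynomially worse.

The logarithmic gap for exceptional parameters remains open. Our lower bounds are asymptotic in $\varepsilon$, and their constants are far from optimized. We do not treat gradient noise, partial participation, or multiple local steps on nonquadratic losses.

## REFERENCES

Anonymous. Federated learning in streaming subspace. Manuscript.

S. S. Azam, S. Hosseinalipour, Q. Qiu, and C. Brinton. Recycling model updates in federated learning: Are gradient subspaces low-rank? *ICLR*, 2022.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

C. Chen, Y. He, P. Li, W. Jia, and K. Yuan. Greedy low-rank gradient compression for distributed learning with convergence guarantees. arXiv:2507.08784, 2025.

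E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 2017.

Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: A constructive approach. *Mathematical Programming*, 2020.

M. C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 1991.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

Y. He, P. Li, Y. Hu, C. Chen, and K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.

I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

G. Narkiss and M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

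A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

X. Zhang, X. Ou, J. Yang, L. Zhang, J. Liu, L. Shi, and Y. Liu. Communication-efficient federated learning via global dynamic projection. arXiv:2612.30475, 2026.

## A CONVERGENCE OF FLSS

### A.1 NOTATION

Let $\delta_k=\Delta_k-\Delta_{k+1}$ for $k\ge0$, and let $\delta_{-1}=\|C_{-1}\|/2$. Define
$$E_k=\sum_{p=-1}^{k-1}\lambda^{k-p}\delta_p,\qquad B=12+3\sup_{x\ge0}x^2\lambda^{x/4}=O((1-\lambda)^{-2}).$$

### A.2 KEY LEMMAS

**Lemma A.2.1** *Every cycle satisfies*
$$\|g_k\|^2+(s-1)\|\Pi_kg_{k+1}\|^2\le2\delta_k,\qquad\|w_{k+1}-w_k\|^2\le20\sigma\delta_k.$$
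*For $s=\infty$, the first statement means that $\|g_k\|^2\le2\delta_k$ and $\Pi_kg_{k+1}=0$.*

**Lemma A.2.2** *If $k\ge k_0$ and $k\le j\le i<k+R/2$, then $\|(I-\Pi_i)g_j\|^2\le2R\lambda^{R/2}E_k$.*

**Lemma A.2.3** *Let $k\ge k_0$, and let $h$ be an integer with $1\le h\le s$ and $h<R/2+1$. Put $Q=E_k+\Delta_k-\Delta_{k+h}$. Then*
$$h\Delta_{k+h}\le3BQ\big(\kappa/h+\sqrt{\sigma h}\big).$$

### A.3 PROOF OF LEMMA A.2.1

Let $v_i=\Pi_k\nabla F(y_{k,i})$. These are gradients of the convex, 1-smooth restriction of $F$ to $y_{k,1}+\operatorname{range}\Pi_k$. Cocoercivity gives $\|v_i-v_{i+1}\|^2\le\langle v_i-v_{i+1},v_i\rangle$, and hence $\|v_{i+1}\|\le\|v_i\|$. The descent lemma gives
$$\|g_k\|^2+\sum_{1\le i<s}\|v_i\|^2\le2\delta_k.$$
Since $v_s=\Pi_kg_{k+1}$, the first claim follows. For $s=\infty$, optimality gives $v_s=0$.

If $s\le\kappa+1$, Cauchy–Schwarz gives $\|w_{k+1}-w_k\|^2\le2s\delta_k\le4\sigma\delta_k$.

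Otherwise $\sigma=\kappa$ and $\|v_s\|^2\le2\delta_k/\kappa$. With $\ell=\|y_{k,1}-w_{k+1}\|$, strong convexity gives
$$\frac{\ell^2}{2\kappa}\le\delta_k+\|v_s\|\ell\le\delta_k+\kappa\|v_s\|^2+\frac{\ell^2}{4\kappa}.$$
Thus $\ell^2\le12\kappa\delta_k$. Finally, $\|g_k\|^2\le\kappa\delta_k$ and $(1+\sqrt{12})^2<20$. ∎

### A.4 PROOF OF LEMMA A.2.2

Write $\lambda^2C_{l-1}+g_lg_l^{\mathsf T}=C_l+T_l$, where $T_l\succeq0$ is the discarded part. Its norm is the $(R+1)$-th eigenvalue of the left side, taken to be zero if $D\le R$. For $l\ge R$,
$$C_l+T_l\preceq\lambda^{2R}C_{l-R}+\sum_{p=l-R+1}^{l}\lambda^{2(l-p)}g_pg_p^{\mathsf T}.$$
The sum has rank at most $R$. Weyl's inequality and Lemma A.2.1 therefore give
$$\|T_l\|\le\lambda^{2R}\|C_{l-R}\|\le2\sum_{p=-1}^{l-R}\lambda^{2(l-p)}\delta_p.$$
For a cold start and $l<R$, we have $T_l=0$. So the final bound holds for all $l\ge k_0$.

Unrolling the tracker from $j$ to $i$ yields
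$$\lambda^{2(i-j)}g_jg_j^{\mathsf T}\preceq C_i+\sum_{l=j}^i\lambda^{2(i-l)}T_l.$$
Multiplying on both sides by $I-\Pi_i$ removes $C_i$, so
$$\|(I-\Pi_i)g_j\|^2\le2\sum_{l=j}^i\ \sum_{p=-1}^{l-R}\lambda^{2(j-p)}\delta_p.$$
Each $p$ here satisfies $p<k-R/2$, which gives $\lambda^{2(j-p)}\le\lambda^{R/2}\lambda^{k-p}$. There are at most $R$ values of $l$. ∎

### A.5 PROOF OF LEMMA A.2.3

For $k\le i<k+h$, let $S_i=g_k+\dots+g_i$, and put $S=\max_i\|S_i\|$. Expanding the squares and splitting each cross term along $\Pi_l$ gives
$$S^2\le\sum_{j=k}^{k+h-1}\|g_j\|^2+2\sum_{l=k}^{k+h-2}\Big(S\|\Pi_lg_{l+1}\|+\|(I-\Pi_l)S_l\|\,\|g_{l+1}\|\Big).$$
By Lemma A.2.1, Cauchy–Schwarz and the restrictions on $h$,
$$\sum_j\|g_j\|^2\le2Q,\qquad\sum_l\|\Pi_lg_{l+1}\|\le\sqrt{2Q},\qquad\sum_l\|g_{l+1}\|\le\sqrt{RQ}.$$
By Lemma A.2.2, $\|(I-\Pi_l)S_l\|\le\frac R2\sqrt{2R\lambda^{R/2}Q}$. Hence
$$S^2\le2Q+2S\sqrt{2Q}+\sqrt2R^2\lambda^{R/4}Q.$$
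Using $2S\sqrt{2Q}\le S^2/2+4Q$, we obtain $S^2\le BQ$.

Let $w^*$ be the minimizer. Monotonicity of $\Delta_j$, convexity and summation by parts give
$$\begin{aligned}h\Delta_{k+h}&\le\sum_{j=k}^{k+h-1}\langle g_j,w_j-w^*\rangle\\&=\langle S_{k+h-1},w_{k+h}-w^*\rangle+\sum_{i=k}^{k+h-1}\langle S_i,w_i-w_{i+1}\rangle\\&\le S\sqrt{2\kappa\Delta_{k+h}}+S\sqrt{20\sigma hQ}.\end{aligned}$$
The last line uses strong convexity and Lemma A.2.1. Its first term is at most $h\Delta_{k+h}/2+\kappa S^2/h$. Rearranging proves the lemma, because $2\sqrt{20B}\le3B$ for $B\ge12$. ∎

### A.6 PROOF OF THEOREM 3.3.1

Let $h_0=(\kappa^2/\sigma)^{1/3}\ge1$, and choose $h=\lceil\min\{s,R/2,h_0\}\rceil$. This is admissible in Lemma A.2.3. Since $h\le2h_0$ and $\kappa/h_0=\sqrt{\sigma h_0}=(\kappa\sigma)^{1/3}$,
$$\kappa/h+\sqrt{\sigma h}\le3K.$$
Considering $s\le\sqrt\kappa$ and $s>\sqrt\kappa$ separately also shows that $h\le2\sqrt\kappa\le2K$.

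Set $V_k=\Delta_k+E_k$. This sequence is nonincreasing, because $E_{k+1}=\lambda(E_k+\delta_k)$. For $k\ge k_0$, Lemma A.2.3 gives
$$V_k=Q+\Delta_{k+h}\le10BKQ/h.$$
Moreover $E_{k+h}\le\lambda Q$, so $V_k-V_{k+h}=Q-E_{k+h}\ge(1-\lambda)Q$. With $\Lambda=10B/(1-\lambda)$, it follows that
$$V_{k+h}\le e^{-h/(\Lambda K)}V_k.$$
Iterate from $k_0$. The theorem follows from $\Delta_k\le V_k$, $V_0\le\Delta_0+\|C_{-1}\|$ and $e^{h/(\Lambda K)}\le2$. ∎

## B LOWER BOUNDS

### B.1 NOTATION

Let $n=R+1$. Coordinates $z(i)$ and basis vectors $e_i$ of $\mathbb R^n$ are indexed modulo $n$. All runs have a cold start.

Put $m=1/(\kappa-1)$. For a finite $m$-strongly convex function $\Phi$, we use its Moreau envelope
$$F(y)=\min_z\ \Phi(z)+\tfrac12\|y-z\|^2.$$
It is 1-smooth and $1/\kappa$-strongly convex, and $F\le\Phi$. Moreover,
$$G\in\partial\Phi(z)\quad\Longrightarrow\quad\nabla F(z+G)=G,\qquad F(z+G)=\Phi(z)+\tfrac12\|G\|^2. \tag{4}$$
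Smoothness gives $\Delta_k\ge\|g_k\|^2/2$, so it suffices to bound the sampled gradients from below.

### B.2 KEY LEMMAS

**Lemma B.2.1** *Suppose that $g_j=\gamma_je_j$ with $\gamma_j>0$ for $0\le j\le k$, and that $\gamma_{j+1}>\lambda\gamma_j$ for $j<k$. Then $\Pi_k$ projects onto the coordinates $\max\{0,k-R+1\},\dots,k$.*

*Proof.* By induction, each new gradient is orthogonal to the stored directions. The singular values $\lambda^{k-j}\gamma_j$ increase strictly with $j$, so truncation drops the oldest direction. ∎

**Lemma B.2.2** *Let $\Gamma=2^{48}$. Suppose that the real numbers $h$ and $a$ satisfy*
$$1\le h\le n,\quad e^{-1/h}>\lambda,\quad\frac1{h^2}\le a\le\frac1{2h},\quad\kappa\ge\frac{\Gamma h}a,\quad s\ge\frac\Gamma{a^2h}.$$
*Then some instance has $\Delta_k\ge\beta e^{-4ak}$ for all $k$, with $\beta>0$.*

**Lemma B.2.3** *Let $a=2nm$. If $(1+a)^{-1}>\lambda$ and $s\ge n\ln\kappa+3$, then some instance has $\Delta_k\ge\frac12a^2e^{-2ak}$ for all $k$.*

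### B.3 PROOF OF LEMMA B.2.2

We construct a pulse of width $h$ that travels around the $n$ coordinates.

**Step 1: The trajectory.** Let $q=e^{-1/h}$ and $A_0=1$. Define
$$\epsilon_k=\max\{2a,\,2^{-\lfloor k/n\rfloor}/h\},\qquad A_{k+1}=e^{-\epsilon_k}A_k,\qquad\theta_k=(1+a)e^{-\epsilon_k}.$$
The sequence $\epsilon_k$ is nonincreasing. It equals $1/h$ for $k<n$, and eventually equals $2a$. Also,
$$\epsilon_{k+n}\ge\epsilon_k/2,\qquad q\le\theta_k\le e^{-\epsilon_k/2}.$$
For integers $j\ge0$, let
$$\pi_k(j)=\begin{cases}q^{k-j},&j\le k,\\ \theta_kq^{j-k-1},&j>k,\end{cases}\qquad\quad\zeta_k(i)=\max_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ n)}\pi_k(j).$$
The intended trajectory is
$$z_k=A_k\zeta_k,\qquad g_k=aA_ke_k,\qquad w_k=z_k+g_k.$$

We have $\zeta_k(k)=1$ and $\zeta_k(k+1)=\theta_k$. Hence $z_k(k+1)=(1+a)A_{k+1}=w_{k+1}(k+1)$. If $k+1<i\le R$, then $z_k(i)=(1+a)q^i=w_{k+1}(i)$. These are all the untracked coordinates in Lemma B.2.1, so
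$$w_{k+1}-z_k\in\operatorname{range}\Pi_k,\qquad\Pi_kg_{k+1}=0. \tag{5}$$

We will repeatedly use $1-e^{-x}\ge x/2$ on $[0,1]$. It gives $\|\zeta_k\|^2\le2/(1-q)\le4h$. Every ratio $\pi_{k+1}(j)/\pi_k(j)$ lies in $[q^2,q^{-2}]$, so $|\zeta_{k+1}-\zeta_k|\le\frac2h(\zeta_k+\zeta_{k+1})$ coordinatewise. Therefore
$$\|\zeta_k\|\le2\sqrt h,\qquad\|\zeta_j-\zeta_k\|\le8\sqrt h\,\min\{1,|j-k|/h\}. \tag{6}$$

**Step 2: Distances.** Fix $j\ne k$, and let $l=\min\{j,k\}$ and $u=\max\{j,k\}$. Let $d$ be the distance from $u-l$ to $n\mathbb Z$, and set
$$t=A_u/A_l,\qquad\rho=\min\{1,d/h\},\qquad Y=1-t+\rho.$$
We distinguish two kinds of pairs.

- *Near pairs* have $u-l\le n/2$. Then $d=u-l$ and $1-t\le\rho$. Thus $Y\le2\rho$, and also $\epsilon_j\ge\epsilon_l/2$.
- *Far pairs* have $u-l>n/2$. At least $n/2$ of $\epsilon_l,\dots,\epsilon_{u-1}$ are at least $\epsilon_l/2$. Thus $t\le e^{-h\epsilon_l/4}$ and $Y\ge h\epsilon_l/8$.

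We claim that $\|\zeta_u-\zeta_l\|\le32\sqrt h\,Y$. For near pairs this follows from (6). For far pairs with $l<n$, it follows from $Y\ge1/8$ and the norm bound in (6).

For a far pair with $l\ge n$, choose $u'\equiv l\pmod n$ with $|u'-u|=d$. Then $u'>l$. At indices at least $n$, the restriction to nonnegative integers does not affect the maxima defining $\zeta$. So $\zeta_l$ and $\zeta_{u'}$ differ only through $\theta$, and $e^{-\epsilon_l}\zeta_{u'}\le\zeta_l\le\zeta_{u'}$. Consequently,
$$\|\zeta_u-\zeta_l\|\le8\sqrt h\,\rho+2\sqrt h\,\epsilon_l\le24\sqrt h\,Y.$$
This proves the claim. In all cases,
$$\|z_j-z_k\|\le A_l\big((1-t)\|\zeta_u\|+\|\zeta_u-\zeta_l\|\big)\le34\sqrt h\,A_lY. \tag{7}$$

**Step 3: Interpolation with a margin.** Assign the values $\Phi_k=aA_k^2/2$. Direct expansion gives
$$X:=\Phi_j-\Phi_k-\langle g_k,z_j-z_k\rangle=aA_l^2\Big[\tfrac12(1-t)^2+t\big(1-\zeta_j(k)\big)\Big].$$
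We first show that
$$1-\zeta_j(k)\ge\tfrac14\rho\max\{\rho,h\epsilon_j\}. \tag{8}$$
For $d=0$, both sides vanish. For $d\ge1$, we have $\zeta_j(k)\le\theta_jq^{d-1}$. If $d=1$, the left side of (8) is at least $\epsilon_j/4$, while $\rho=1/h\le h\epsilon_j$. If $d\ge2$, it is at least $1-e^{-\rho/2}\ge\rho/4$, while $\max\{\rho,h\epsilon_j\}\le1$. This proves (8).

For $t,x\in[0,1]$, we have $\frac12(1-t)^2+tx\ge\frac14(1-t)^2+x/16$, as is seen by splitting at $t=1/2$. Thus
$$\frac X{aA_l^2}\ge\frac{(1-t)^2+\rho\max\{\rho,h\epsilon_j\}}{64}\ge\frac{Y^2}{128}.$$
For near pairs, the middle expression is at least $Yh\epsilon_l/256$. For far pairs, the last expression is at least $Yh\epsilon_l/1024$. Averaging the quadratic and linear bounds gives
$$X\ge2^{-11}aA_l^2\,(Y^2+Yh\epsilon_l).$$
Now apply (7) and $A_l\epsilon_l\ge A_k\epsilon_k$. With $c_0=2^{-22}$ and $r_k=c_0a\sqrt h\,\epsilon_kA_k$,
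$$X\ge\frac{c_0a}h\|z_j-z_k\|^2+r_k\|z_j-z_k\|. \tag{9}$$

**Step 4: The objective.** Define
$$\Phi(z)=\sup_{k\ge0}\Big\{\Phi_k+\langle g_k,z-z_k\rangle+\frac{c_0a}h\|z-z_k\|^2+r_k\|z-z_k\|\Big\}.$$
This function is finite because the data are bounded. It is strongly convex with modulus $2c_0a/h\ge2/\kappa\ge m$.

By (9), the $k$-th term attains the supremum at $z_k$. Hence $\Phi(z_k)=\Phi_k$, and $\partial\Phi(z_k)$ contains the ball of radius $r_k$ around $g_k$. For the envelope $F$, equation (4) gives
$$\nabla F(w_k+v)=g_k+v\qquad\text{whenever }\|v\|\le r_k. \tag{10}$$

**Step 5: `FLSS` follows the trajectory.** Suppose that it has reached $w_k$. By (10), the full round moves it to $z_k$. By (5), the subspace rounds run on the affine space $w_{k+1}+\operatorname{range}\Pi_k$, on which $w_{k+1}$ minimizes $F$.

Within distance $r_{k+1}$ of $w_{k+1}$, the projected gradient at $y$ is $y-w_{k+1}$. One step from this ball therefore lands exactly at $w_{k+1}$, and later steps stay there.

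Outside the ball, convexity along rays from $w_{k+1}$ shows that the projected gradient has norm at least $r_{k+1}$. Each step from outside lowers $F$ by at least $r_{k+1}^2/2$. The total available decrease is
$$F(z_k)-F(w_{k+1})\le\Phi_k-\Phi_{k+1}\le a\epsilon_kA_k^2.$$
Since $\epsilon_k\le2\epsilon_{k+1}$, $A_k\le eA_{k+1}$ and $\epsilon_{k+1}\ge2a$, the number of such steps is at most
$$\frac{2a\epsilon_kA_k^2}{r_{k+1}^2}\le\frac{2e^2}{c_0^2a^2h}\le s-2.$$
The last inequality uses $\Gamma=16/c_0^2$ and $a^2h\le1$. So the cycle ends at $w_{k+1}$, also when $s=\infty$.

Finally, $\Delta_k\ge a^2A_k^2/2$, and $\epsilon_k=2a$ for all large $k$. ∎

### B.4 PROOF OF LEMMA B.2.3

**Step 1: The objective.** In this proof, let $A_k=(1+a)^{-k}$ for $k\in\mathbb Z$, and let $b(i)=A_{i-1}$ for $0\le i\le R$. Define a convex function $\psi$, up to a constant, by
$$\psi'(x)=\tfrac a2(x+A_k)\ \text{ on }(A_{k+1},A_k),\qquad\psi'(x)=\tfrac a2x\ \text{ for }x<0.$$
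Then
$$\partial\psi(A_k)=\big[aA_k,\ aA_k+\tfrac a2(A_{k-1}-A_k)\big]. \tag{11}$$
Let $\varphi(x)=\psi(x)-\frac m2\sum_i(b(i)-x)_+^2$. Since $a/2=nm$, its derivative is
$$\big(\psi'(x)-\tfrac a2x\big)+m\sum_i\max\{b(i),x\},$$
which is positive and nondecreasing. Therefore
$$\Phi(z)=\varphi\big(\max_iz(i)\big)+\tfrac m2\|z-b\|^2$$
is $m$-strongly convex. Let $F$ be its envelope.

For $0<x\le b(0)$, let $z[x]$ have coordinates $\min\{x,b(i)\}$. We claim that
$$G\ge0,\quad\operatorname{supp}G\subseteq\{i:b(i)\ge x\},\quad\sum_iG(i)\in\partial\psi(x)\quad\Longrightarrow\quad G\in\partial\Phi(z[x]). \tag{12}$$
Indeed, $G-m(z[x]-b)$ is nonnegative and supported on the largest coordinates of $z[x]$. Its coordinate sum lies in $\partial\varphi(x)$, so it is a subgradient of the first term of $\Phi$.

**Step 2: The trajectory.** Start at $w_0=b$. We prove by induction that
$$w_k=z[A_k]+aA_ke_k,$$
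which holds for $k=0$. Given this identity, (4), (11) and (12) yield $g_k=aA_ke_k$ and $y_{k,1}=z[A_k]$.

By Lemma B.2.1, the tracker holds a set $J$ of $\nu=\min\{k+1,R\}$ coordinates. We have $b\ge A_k$ on $J\cup\{k+1\}$, and $b\le A_{k+1}$ elsewhere.

Consider a point $y$ equal to some $\xi\in[A_{k+1},A_k]$ on $J$, to $A_k$ at coordinate $k+1$, and to $b$ elsewhere. The point $y_{k,1}$ has this form, with $\xi=A_k$. Let $\xi'$ be the unique solution of
$$\nu(\xi-\xi')+(A_k-\xi')\in\partial\psi(\xi').$$
Since $\min\partial\psi(A_{k+1})=A_k-A_{k+1}$, monotonicity gives $\xi'\ge A_{k+1}$ and $\nu(\xi-\xi')\ge\xi'-A_{k+1}$. Hence
$$0\le\xi'-A_{k+1}\le(1-1/n)(\xi-A_{k+1}).$$
By (4) and (12), $\nabla F(y)=y-z[\xi']$. A subspace round therefore replaces $\xi$ by $\xi'$.

After $\lceil n\ln\kappa\rceil$ such rounds, $\xi-A_{k+1}\le m(A_k-A_{k+1})$. As $\nu m\le a/2$, equation (11) shows that the next round gives $\xi'=A_{k+1}$. The resulting point is $z[A_{k+1}]+aA_{k+1}e_{k+1}$. Its projected gradient vanishes, which completes the induction for finite and infinite $s$.

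Thus $\Delta_k\ge\frac12a^2(1+a)^{-2k}\ge\frac12a^2e^{-2ak}$. ∎

### B.5 PROOF OF THEOREM 3.3.2

It suffices to match the largest term of (3).

**The term $\kappa/s$ is largest.** Take $F(w)=\|w\|^2/(2\kappa)$ and $w_0\ne0$. Every round is an ordinary gradient step, so
$$\Delta_k=(1-1/\kappa)^{2sk}\Delta_0\ge e^{-4sk/\kappa}\Delta_0. \tag{13}$$

**The term $(\kappa\sigma)^{1/3}$ is largest.** Set $h=(\kappa^2/\sigma)^{1/3}$ and $a=\Gamma(\kappa\sigma)^{-1/3}$. Comparison with $\kappa/R$ gives $h\le R$. Also $h\ge\kappa^{1/3}$, so $e^{-1/h}>\lambda$ when $\kappa_0$ is large. Moreover,
$$\frac{\Gamma h}a=\kappa,\qquad\frac\Gamma{a^2h}=\frac\sigma\Gamma\le s,\qquad ah^2=\frac{\Gamma\kappa}\sigma\ge1.$$
If $\sigma\ge(2\Gamma)^{3/2}\sqrt\kappa$, then $ah\le1/2$, and Lemma B.2.2 applies. Otherwise, taking $\kappa_0\ge(2\Gamma)^3$ gives $\sigma=s$ and $(\kappa\sigma)^{1/3}\le(2\Gamma)^2\kappa/s$. Then (13) suffices.

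**The term $\kappa/R$ is strictly largest.** Here $\kappa/R\ge\kappa^{1/3}$, so $2nm\le8R/\kappa\le8\kappa^{-1/3}$. Thus $(1+2nm)^{-1}>\lambda$ when $\kappa_0$ is large.

If the parameters are not exceptional, Lemma B.2.3 gives $\Delta_k\ge\beta e^{-16Rk/\kappa}$. If they are exceptional, then $s<5R\ln\kappa$, and (13) gives the bound with $K/\ln\kappa$. ∎
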